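# A Short Proof of Local Recovery in Power System State Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Power system state estimation fits voltage phasors to quadratic measurements by minimizing a nonconvex least squares objective. For noise-free measurements of an observable system, Zhang, Lavaei and Baldick found an explicit ball about the true state that contains no spurious critical points. From any point of this ball, gradient descent in rectangular coordinates converges linearly if its step-size is small enough. In this paper, we give a simpler proof of their theorem, with the same radius and the same computable lower bound on the radius. We observe that inside the ball, the error made by linearizing the measurements is smaller than the residual. The triangle and Cauchy–Schwarz inequalities then complete the proof. The argument also removes one of the original assumptions, and gives a constant that is attained in a one-bus example.**

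## I. Introduction

The voltage phasors of a power grid are usually inferred from readings of power flows, power injections and voltage magnitudes. This task is called *state estimation*, and since the work of Schweppe and Wildes [3] it has been treated as a least squares fit. The fit is nonconvex, so a local search algorithm may stop at a wrong state even when every reading is exact. It is therefore useful to know how close to the true state such a stopping point can lie.

### A. Least squares with quadratic measurements

In rectangular coordinates, the true state is a vector $z\in\mathbb R^n$, and each measurement is a quadratic form with a symmetric matrix $A_i$. With noise-free data, the estimator solves

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad g(x)=\frac12\sum_{i=1}^m\left(x^TA_ix-z^TA_iz\right)^2. \tag{1}
$$

We call $x$ a *spurious critical point* if $\nabla g(x)=0$ and $g(x)>0$. Every spurious local minimum is such a point.

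### B. The existing guarantee and its proof

Zhang, Lavaei and Baldick [1], following their conference paper [2], excluded spurious critical points from an explicit ball $\|x-z\|^2<\alpha$. Their main result, [1, Thm. 1], is made precise in three statements:

- a gradient inequality on the ball [1, Thm. 5];
- a computable bound $\alpha\ge\alpha_{\rm lb}$ [1, Thm. 6];
- linear convergence of gradient descent [1, Prop. 4].

Their proof is the simplest earlier one that we know of. It encodes a directional derivative of $g$ in a $2\times2$ Gram matrix, and bounds it using a chosen positive semidefinite certificate. It then applies a coercivity lemma, which assumes that some linear combination of the $A_i$ is positive definite. The bound $\alpha\geq\alpha_{\rm lb}$ is derived from a matrix inequality, a Cholesky factorization, and a chain of spectral and Frobenius norm estimates.

### C. Main results

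In Section IV, we prove all three statements from first principles, and so obtain the following.

**Theorem 1** (Informal)**.** *Suppose that the measurements are noise-free and that the system is **observable** at $z$. Then $\alpha\ge\alpha_{\rm lb}>0$, and $z$ is the only critical point of (1) in the ball $\|x-z\|^2<\alpha$. From each point of this ball, gradient descent on (1) converges linearly to $z$ for every sufficiently small constant step-size.*

The proof compares two vectors. One is the residual $r$ at the point $x$. The other is the error $q$ made by linearizing the measurements between $z$ and $x$, which is the same whichever end we linearize at. Linearizing at $z$ shows that $\|q\|<\|r\|$ inside the punctured ball. Linearizing at $x$ shows that the derivative of $g$ along $x-z$ is $r^T(r+q)$, which is therefore positive.

This replaces the Gram matrix, the certificate and the coercivity lemma, and makes the assumption behind that lemma unnecessary. The bound $\alpha\ge\alpha_{\rm lb}$ becomes one application of the Cauchy–Schwarz inequality. The convergence step is standard, and we include it for completeness.

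### D. Related work on nonlinear least squares

The requirement that the linearization error be a fraction of the residual is the *tangential cone condition*. Hanke, Neubauer and Scherzer [4] used it to analyze gradient descent for ill-posed problems. The passage from this condition to a gradient inequality belongs to that literature; see Kindermann [5, Sec. 2.1]. Davis, Drusvyatskiy, MacPhee and Paquette [6, Lem. 2.1] make a similar comparison to exclude stationary points of sharp, weakly convex functions.

We borrow this idea, but use none of these theorems. Our contribution is to notice that the cone condition between $x$ and $z$ holds on the *entire* ball of [1], and that checking it there takes one triangle inequality. The form of the gradient inequality is taken from [1], where it is credited to Sun and Luo [7].

### E. Other guarantees for state estimation

Spurious local minima can be excluded globally under a restricted isometry assumption [8], but the power system examples in [1, Sec. IV] are far from satisfying it. Molybog, Sojoudi and Lavaei [9] study conditions that account for the structure of the measurements. More recently, Guzel, McRae and Zhang [10] analyzed spectral methods for estimating the angles when the magnitudes are held fixed. These results concern different hypotheses or algorithms from Theorem 1.

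### Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a symmetric matrix $X$, the extreme eigenvalues are $\lambda_{\min}(X)$ and $\lambda_{\max}(X)$. The relations $X\succ0$ and $X\succeq0$ denote positive definiteness and semidefiniteness.

## II. Formulation

In this section, we fix the model, record two exact Taylor expansions, and define the radius.

### A. Rectangular coordinates

On an $N$-bus system, squared voltage magnitudes and real and reactive powers are Hermitian forms in the voltage phasors. Fix the imaginary part of the first phasor at zero, and collect the other $n=2N-1$ real and imaginary parts into $x$. After absorbing the weights, each measurement takes the form $x^TA_ix$. From here on, $A_1,\dots,A_m$ may be any real symmetric $n\times n$ matrices.

Polar and rectangular coordinates are related by a local diffeomorphism wherever no voltage magnitude vanishes. At such points, our statements about critical points and local minima also apply to the polar formulation.

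### B. Two Taylor expansions

Define

$$
F(x)=\begin{bmatrix}x^TA_1x\\ \vdots\\ x^TA_mx\end{bmatrix},\qquad
J(x)=\begin{bmatrix}x^TA_1\\ \vdots\\ x^TA_m\end{bmatrix}.
$$

The Jacobian of $F$ is $2J(x)$. Given a point $x$, we write throughout

$$
h=x-z,\qquad r=F(x)-F(z),\qquad a=J(z)h,\qquad q=F(h).
$$

Expanding the quadratic $F$ about $z$ gives $F(x)=F(z)+2J(z)h+q$. Expanding it about $x$ gives $F(z)=F(x)-2J(x)h+q$. In other words,

$$
r=2a+q,\qquad 2J(x)h=r+q. \tag{2}
$$

Since $g(x)=\frac12\|r\|^2$, we have $\nabla g(x)=2J(x)^Tr$, and hence

$$
\nabla g(x)^Th=r^T(r+q). \tag{3}
$$

The derivative formulas in [1] differ from ours by positive constant factors, which affect neither $\alpha$ nor $\alpha_{\rm lb}$.

### C. Observability and the radius

The system is *observable* at $z$ if the gain matrix

$$
G=J(z)^TJ(z)=\sum_{i=1}^mA_izz^TA_i
$$

is positive definite. For an observable system, let $\alpha$ be the largest constant such that

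$$
\alpha\,\|F(h)\|^2\le\|h\|^2\,\|J(z)h\|^2\qquad\text{for all }h\in\mathbb R^n. \tag{4}
$$

Observability implies $F(z)=J(z)z\ne0$, so the choice $h=z$ shows that $\alpha\le\|z\|^2$. By homogeneity,

$$
\alpha=\inf_{\|h\|=1,\;F(h)\ne0}\ \frac{\sum_{i=1}^m(z^TA_ih)^2}{\sum_{i=1}^m(h^TA_ih)^2},
$$

which is the quantity defined in [1, Eq. (23)].

## III. A spurious critical point in a one-bus system

The smallest example already shows what can be proved. Take one bus with true voltage $z=1$, and measure its squared magnitude. Then $F(x)=x^2$ and $G=\alpha=1$. At $x=1-\tau$, we have

$$
g'(x)(x-z)=2(1-\tau)(2-\tau)\,(x-z)^2. \tag{5}
$$

Setting $\tau=1$ gives a spurious critical point at distance exactly $\sqrt\alpha$ from $z$. Moreover, the coefficient in (5) tends to zero as $\tau\to1$. The constant in a gradient inequality must therefore be allowed to depend on the distance from $z$, as it does in the proof of [1, Thm. 5]. We show next that this example is the worst case.

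## IV. Local recovery guarantees

The inequality to be established is

$$
\nabla g(x)^T(x-z)\ge\mu\,\|x-z\|^2 \tag{6}
$$

with $\mu>0$. Wherever it holds, $\nabla g(x)=0$ forces $x=z$. It also yields convergence, by the standard argument used in [1, Prop. 4].

**Proposition 2.** *Let $R,\mu>0$, and suppose that (6) holds on the ball $\|x-z\|\le R$. Let $L$ be the maximum of $\|\nabla^2g\|$ on this ball. If $\|x_0-z\|\le R$ and $0<t<2\mu/L^2$, then the iterates $x_{k+1}=x_k-t\nabla g(x_k)$ converge linearly to $z$.*

*Proof:* Since $\nabla g(z)=0$, we have $\|\nabla g(x)\|\le L\|x-z\|$ on the ball. If $x_k$ is in the ball, then expanding the square and using (6) gives

$$
\|x_{k+1}-z\|^2\le(1-2\mu t+L^2t^2)\,\|x_k-z\|^2 .
$$

The factor is less than one, so $x_{k+1}$ is also in the ball, and the claim follows by induction. ∎

Our first theorem establishes (6) up to the radius $\sqrt\alpha$.

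**Theorem 3.** *Let $G\succ0$ and $0\le\tau<1$. Then (6) holds for all $\|x-z\|\le\tau\sqrt\alpha$, with*

$$
\mu=2(1-\tau)(2-\tau)\,\lambda_{\min}(G).
$$

*Proof:* By (4), we have $\|q\|\le\tau\|a\|$. By (2) and the triangle inequality,

$$
\|r\|\ge2\|a\|-\|q\|\ge(2-\tau)\|a\|.
$$

By (3) and the Cauchy–Schwarz inequality,

$$
\nabla g(x)^Th\ \ge\ \|r\|\big(\|r\|-\|q\|\big)\ \ge\ (2-\tau)(2-2\tau)\,\|a\|^2 .
$$

Finally, $\|a\|^2=h^TGh\ge\lambda_{\min}(G)\|h\|^2$. ∎

By (5), neither the radius nor the constant can be increased in general. Our second theorem shows that the radius is positive, and bounds it by an eigenvalue.

**Theorem 4.** *Let $G\succ0$, and define $M=\sum_{i=1}^mA_iG^{-1}A_i$. Then*

$$
\alpha\ge\alpha_{\rm lb}:=1/\lambda_{\max}(M)>0.
$$

*Proof:* Apply the Cauchy–Schwarz inequality to $h^TA_ih=(G^{1/2}h)^T(G^{-1/2}A_ih)$, square, and sum over $i$ to obtain

$$
\|F(h)\|^2\le(h^TMh)\,(h^TGh)\le\lambda_{\max}(M)\,\|h\|^2\,\|J(z)h\|^2. \tag{7}
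$$

The choice $h=z$ shows that $\lambda_{\max}(M)>0$, and (7) is then (4) with $\alpha_{\rm lb}$ in place of $\alpha$. ∎

Theorem 1 follows. Theorem 4 gives $\alpha\ge\alpha_{\rm lb}>0$. Given $x_0\ne z$ with $\|x_0-z\|^2<\alpha$, apply Theorem 3 with $\tau=\|x_0-z\|/\sqrt\alpha$ to see that $x_0$ is not a critical point. Then apply Proposition 2 with $R=\|x_0-z\|$ to obtain linear convergence from $x_0$.

Since $G^{-1}\preceq I/\lambda_{\min}(G)$, we also recover the coarser bound $\alpha_{\rm lb}\ge\lambda_{\min}(G)/\lambda_{\max}(\sum_iA_i^2)$ of [1].

## V. Discussion

### A. Strength of the result

Theorem 4 is [1, Thm. 6]. Theorem 3 implies [1, Thm. 5], which assumes that $\sum_iy_iA_i\succ0$ for some $y$ instead of assuming $G\succ0$. Indeed, under that assumption, a singular $G$ gives $\alpha=0$ and leaves nothing to prove. Appendix A gives the details. It also shows that our $\mu$ is never smaller than the original constant, and that we cover instances where the original assumption fails.

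The radius is retained because we compare $q$ with $a$ *along the same direction* $h$. Bounding the two separately by their worst cases would give only the radius

$$
\sqrt{\lambda_{\min}(G)}\Big/\max_{\|h\|=1}\|F(h)\|.
$$

For $F(x)=(x_1^2,\kappa x_2^2)$ with $z=(1,1)$ and $\kappa\ge1$, this equals $1/\kappa$, whereas $\alpha=1$.

The proof of Theorem 3 uses the ball only to obtain $\|q\|\le\tau\|a\|$. By the first inequality in (7), the bound (6) therefore holds with the same $\mu$ on the ellipsoid $h^TMh\le\tau^2$. This ellipsoid contains the ball of radius $\tau\sqrt{\alpha_{\rm lb}}$ and is equally computable.

### B. Noise and other norms

The Gram matrix argument needs an inner product, but comparing the residual with the linearization error does not. The following extension is not needed for Theorem 1. It covers noisy data, and estimators such as least absolute value.

Let $\|\cdot\|_\diamond$ be any norm on $\mathbb R^m$. Define $\alpha_\diamond$ as in (4), with $F(h)$ and $J(z)h$ measured in this norm. If $G\succ0$, then $0<\alpha_\diamond\le\|z\|^2$, by Theorem 4, the equivalence of norms, and the choice $h=z$.

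**Proposition 5.** *Let $G\succ0$, $0\le\tau<1$, and $b=F(z)+\epsilon$. If $x$ is a local minimum of $\|F(\cdot)-b\|_\diamond$ with $\|x-z\|\le\tau\sqrt{\alpha_\diamond}$, then*

$$
\|J(z)(x-z)\|_\diamond\le\frac{\|\epsilon\|_\diamond}{1-\tau}.
$$

*In particular, $x=z$ if $\epsilon=0$.*

*Proof:* See Appendix B. ∎

For least squares, this gives $\|x-z\|\le\|\epsilon\|/\big((1-\tau)\sqrt{\lambda_{\min}(G)}\big)$. The proposition locates any local minimum in the ball. It does not assert that one exists, or that an algorithm will find it.

## VI. Conclusions

For noise-free quadratic measurements of an observable system, the local recovery guarantee of [1] holds because the linearization error is smaller than the residual. Two Taylor expansions and two elementary inequalities give the original radius and its computable lower bound, under fewer assumptions. The growth of this radius with redundant measurements, observed numerically in [1], is a separate question that we have not addressed.

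## Appendix

### A. Comparison with the original statement

Suppose that $\sum_iy_iA_i\succ0$ for some $y$, as in [1, Assumption 1]. Then $y^TF(h)>0$ for all $h\ne0$, so $F(h)\neq0$, and our formula for $\alpha$ is exactly that of [1]. If $G$ is singular, then a unit null vector of $J(z)$ gives $\alpha=0$, and the ball $\|x-z\|^2<\alpha$ is empty. Otherwise, Theorem 3 applies.

With the gradient normalized as in (3), the proof in [1] gives $\mu=c\alpha(1-\tau^2)$, where $c>0$ satisfies $\|F(h)\|^2\ge c\|h\|^4$ for all $h$. Evaluating (4) at a unit eigenvector for $\lambda_{\min}(G)$ gives $\lambda_{\min}(G)\ge c\alpha$. Since $2(2-\tau)\ge1+\tau$ for $\tau\le1$, we conclude that

$$
2(1-\tau)(2-\tau)\,\lambda_{\min}(G)\ge c\alpha(1-\tau^2).
$$

Finally, consider $F(x)=(x_1^2-x_2^2,\ 2x_1x_2)$. Both measurement matrices have zero trace, so no combination of them is positive definite. However, $G=\|z\|^2I$, so our results apply at every $z\ne0$.

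### B. Proof of Proposition 5

Write $e=F(x)-b=r-\epsilon$. Expanding $F$ about $x$ and using (2) gives

$$
F(x-sh)-b=e-s(r+q)+s^2q=(1-s)e-s\epsilon-s(1-s)q .
$$

For small $s\in(0,1)$, local minimality and the triangle inequality give

$$
\|e\|_\diamond\le(1-s)\|e\|_\diamond+s\|\epsilon\|_\diamond+s\|q\|_\diamond ,
$$

and hence $\|e\|_\diamond\le\|\epsilon\|_\diamond+\|q\|_\diamond$. By (2), we have $2a=e+\epsilon-q$, so

$$
\|a\|_\diamond\le\|\epsilon\|_\diamond+\|q\|_\diamond\le\|\epsilon\|_\diamond+\tau\|a\|_\diamond ,
$$

where the last step uses the definition of $\alpha_\diamond$. Rearranging gives the bound. If $\epsilon=0$, then $J(z)h=0$, and $G\succ0$ forces $h=0$. ∎
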